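# Blind Tuning of Local Detectors in Distributed Detection: The Minimax Regret Exponents

Claude

*Autonomous unpublished manuscript*

We study a parallel network of conditionally independent one-bit detectors that must learn its local rules and its fusion rule while in service, without ever being told the true hypothesis. The data are i.i.d. in time with an unknown law. We assume that the prior is bounded away from 0 and 1, and that $M$ specified detectors start from rules that beat chance by a known margin. The regret is the expected number of errors in $T$ decisions in excess of the globally optimal design. For a fixed number of detectors, we determine the minimax regret up to logarithmic factors. If memoryless detectors choose from a fixed finite set of rules, it is of order $T$ for $M=2$, $T^{7/11}$ for $M=3$, and $T^{5/8}$ for every $M\ge4$. For $M\ge3$ and continuous thresholds on observations with bounded densities, it is of order $T^{5/7}$. For $M\ge3$ and arbitrary interactive one-bit protocols, it is of order $T^{3/5}$ in both settings. Each exponent is strictly larger than what can be achieved with training labels.

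## I. INTRODUCTION

In a parallel distributed detection system, each of $N$ detectors reduces its observation $Y_i$ to a bit $u_i$. A fusion center then chooses between hypotheses $H_1$ and $H_0$, which have prior probabilities $p$ and $q=1-p$. Suppose that the observations are conditionally independent, and that detector $i$ has false alarm probability $f_i$ and detection probability $d_i$. The best fusion rule, due to Chair and Varshney [3], selects $H_1$ when

$$p\prod_i d_i^{u_i}(1-d_i)^{1-u_i}>q\prod_i f_i^{u_i}(1-f_i)^{1-u_i}. \tag{1}$$

Naim and Kam [13] proposed estimating these probabilities on-line by a decision-directed method. Mirjalily, Luo, Davidson and Bossé [12] removed the asymptotic bias of that approach. They recovered the probabilities in closed form from the joint decisions of three detectors, and proved convergence at rate $k^{-1/2}$ after $k$ steps when the detectors beat chance by a fixed margin. Their local rules are fixed, so they optimize only the fusion center. They closed by asking whether blind estimates could also be used to adjust the local thresholds.

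The difficulty is that tuning can destroy the information on which blind estimation depends. In an optimal network, a detector may serve best with a very high threshold, reporting only rare and decisive evidence. Its bits then say little about the reliability of the other detectors. A nearly optimal network may therefore be nearly unable to evaluate itself.

We answer the question of [12] by giving an algorithm that approaches the globally optimal design, together with lower bounds that match it up to logarithmic factors. The assumption of [12] is imposed only on the prior and on the *initial* rules of $M$ detectors. For fixed $N$, the rates are as follows, with logarithms omitted.

| Local rules | Detectors | Blind (minimax) | With labels (achievable) |
|---|---|---|---|
| Fixed finite set | Memoryless, $M=2$ | $T$ | $T^{1/2}$ |
| Fixed finite set | Memoryless, $M=3$ | $T^{7/11}$ | $T^{1/2}$ |
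| Fixed finite set | Memoryless, $M\ge4$ | $T^{5/8}$ | $T^{1/2}$ |
| Thresholds, bounded densities | Memoryless, $M\ge3$ | $T^{5/7}$ | $T^{2/3}$ |
| Either | Interactive, $M\ge3$ | $T^{3/5}$ | $T^{1/2}$ |

Thus, for memoryless detectors with finitely many rules, three informative detectors make blind tuning possible. A fourth improves the exponent, and further ones do not.

Section II treats finite sets of rules, and Section III treats continuous thresholds and interactive detectors. Section IV compares the results with earlier work, and Section V lists remaining questions. The proofs are in the appendices.

## II. BLIND TUNING WITH FINITELY MANY LOCAL RULES

### A. Problem Statement

Let $N\ge3$. The hypothesis and observations are i.i.d. over $t=1,\dots,T$, and the observations are conditionally independent given the hypothesis. Each detector has a known set of $K$ binary rules, one of which is its *initial rule*. For a rule $r$, write

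$$f_r=\Pr(u=1\mid H_0),\quad d_r=\Pr(u=1\mid H_1),\quad J_r=d_r-f_r,\quad m_r=f_r+pJ_r .$$

For a known $\epsilon\in(0,1/4]$, we assume

$$\epsilon\le p\le1-\epsilon,\qquad J_r\ge\epsilon\ \text{ for the initial rules of detectors }1,\dots,M. \tag{2}$$

We call these $M$ detectors *anchors*. Nothing is assumed about any other rule.

A *configuration* $a$ assigns one rule to each detector. Let $e(a)$ be its error probability under (1), and put $e^*=\min_a e(a)$ and $\operatorname{gap}(a)=e(a)-e^*$. We use the same notation when some detectors are *muted*, meaning that the fusion rule ignores their bits. Muting cannot reduce the error.

In this section the detectors are *memoryless*. At each step the center selects a configuration on the basis of past bits, receives $N$ new bits, and makes its decision. It may randomize, and it knows $T$. The regret is

$$R_T=\sum_{t=1}^T\Pr(\text{decision $t$ is wrong})-Te^*.$$

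The minimax regret $R_T^*$ is the smallest regret that can be guaranteed for all rule sets and observation laws satisfying (2). Throughout, $c$, $C$, the constants in $O(\cdot)$, and the meaning of "large $T$" depend only on $N$ and $\epsilon$.

### B. Three Auxiliary Results

Define the *strength* of a rule by

$$s=\frac{(d-f)^2}{(d+f)(2-d-f)}, \tag{3}$$

with $0/0=0$. Then $J^2\le s\le|J|$. The first two lemmas show that this one quantity controls both how much a rule helps in evaluating other rules and how costly it is to give the rule up.

Let $U,V,W$ be decisions of three different detectors, observed for $n$ steps with fixed rules. Let $\hat m$ be the sample mean of $U$, and let $\hat c_{UV},\hat c_{UW},\hat c_{VW},\hat c_{UVW}$ be the sample central moments. Suppose that the sign of $J_V$ is known. The inversion formula of [12] can be rearranged as

$$\hat B=\frac{\hat c_{UVW}}{\hat c_{VW}},\qquad 
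\hat J=\operatorname{sgn}(J_V\hat c_{UV})\sqrt{\hat B^2+4\left|\frac{\hat c_{UV}\hat c_{UW}}{\hat c_{VW}}\right|},$$

$$\hat f=[\hat m+(\hat B-\hat J)/2]_+,\qquad \hat d=[\hat m+(\hat B+\hat J)/2]_+ . \tag{4}$$

Here $[\cdot]_+$ is projection onto $[0,1]$, and a ratio with zero denominator is set to zero.

LEMMA 1 *Let $\epsilon\le p\le1-\epsilon$ and $L\ge1$. Each of the following holds with probability at least $1-14e^{-L}$, whatever the rule producing $U$.*

*(i) If $ns_V\ge L$, then*
$$|\hat m-m_U|+\left|\frac{\hat c_{UV}}{pqJ_V}-J_U\right|\le C\sqrt{\frac{L}{ns_V}}.$$

*(ii) If $s_Vs_W>0$, then*
$$|\hat m-m_U|+|\hat f-f_U|+|\hat d-d_U|\le C\sqrt{\frac{L}{ns_Vs_W}}.$$

LEMMA 2 *Suppose that an anchor uses a rule of strength $s$ in a configuration $a$, in which other detectors may be muted. If $a^-$ is obtained by muting this anchor, then*
$$\operatorname{gap}(a^-)\le2\operatorname{gap}(a)+64s/\epsilon^2.$$

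A rule of strength $s$ can lower the error by an amount of order $\sqrt s$. Lemma 2 says that at an optimum an anchor contributes only $O(s)$, since otherwise its initial rule would do better.

The algorithm will maintain a set of *live* rules, estimates $\hat f_r,\hat d_r,\hat m_r\in[0,1]$ for them, and an interval $\mathcal I\subset[0,1]$. Put $\hat J_r=\hat d_r-\hat f_r$. For the live rule with the largest $|\hat J_r|$, let $\hat p\in\mathcal I$ minimize $|\hat m_r-\hat f_r-\hat p\hat J_r|$. Substituting the estimates gives $\hat e(a)$, $\hat s_r$, and a plug-in version of (1).

LEMMA 3 *Assume (2). Suppose that the live rules include an optimal configuration, that all their estimates are accurate to within $\Delta$, and that $\mathcal I$ contains $p$ and has length at most $\epsilon/16$. Then there are a number $b$ and a constant $C_1=C_1(N,\epsilon)$ such that every configuration $a$ of live rules, with any detectors muted, satisfies*
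$$|\hat e(a)-e(a)-b|\le C_1\Delta .$$
*Moreover, the plug-in fusion rule for $a$ has error at most $e(a)+2C_1\Delta$.*

The common offset $b$ is needed because the prior is poorly estimated when all live rules are weak.

### C. An Adaptive Tuning Algorithm

Let $M\ge3$. To *reset* an anchor is to make it transmit the decision of its initial rule while muting it. Its bit is then used only for estimation. Fix a final accuracy $\delta$, and let $\Lambda=C_0\log T$ with $C_0=C_0(N,\epsilon)$ sufficiently large. Run lengths are rounded up.

**Blind Tuning Algorithm**

*Initial Step:* Run each rule for $\Lambda$ steps alongside the initial rules of two anchors at other detectors, and apply (4). Declare all rules live. From the estimates for the initial rule of detector 1, form
$$\mathcal I=\{p'\in[0,1]:|\hat m-\hat f-p'(\hat d-\hat f)|\le\epsilon^2/200\}.$$
For each detector $i$, fix an anchor $j(i)\ne i$.

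*Iterations:* Perform the following for $\Delta=1/64,1/128,\dots$ while $\Delta>\delta$. The quantities $\hat e$ and $\hat s$, and the plug-in fusion rule used in every run, come from the estimates available at the start of the iteration.

a) *Elimination.* Call a configuration of live rules *good* if its value of $\hat e$ is within $2C_1\Delta$ of the minimum. Discard every rule that belongs to no good configuration.

b) *Selection.* For each anchor, choose $O(\Delta^{-1/2})$ live *representatives* such that each of its live points $(\hat f_r,\hat d_r)$ is within distance $\Delta$ of their convex hull. For each live rule $r$ of each detector $i$, take a good configuration containing $r$. Replace the rule of $j(i)$ by the representative that minimizes $\hat e$, and call the result $a(r)$.

c) *Comparison.* For each such $r$, if the rule of $j(i)$ in $a(r)$ has $\hat s>\Delta^{1/2}$, run $a(r)$ for $\Lambda\Delta^{-5/2}$ steps. Otherwise run it for $\Lambda\Delta^{-2}$ steps with $j(i)$ reset. Record the sample mean $\bar m_r$ of $u_i$ and its sample covariance $\hat c_r$ with $u_{j(i)}$. Group together the rules of detector $i$ for which $j(i)$ transmitted with the same rule. In each group, let $r^*$ maximize $|\hat c_r|$.

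d) *Calibration.* For each $r^*$, belonging to detector $i$, choose two anchors other than $i$. Let $s_1\ge s_2$ be their estimated strengths in $a(r^*)$. If $M\ge4$, choose them so that both strengths exceed $\Delta^{1/3}$ or neither does. This is possible because three anchors are available. Run $a(r^*)$ according to the table, and apply (4) to detector $i$ and the two anchors, obtaining $(\tilde f,\tilde d,\tilde m)$.

| $M$ | Case | Anchors reset | Run length |
|---|---|---|---|
| $3$ | $s_1\le\Delta^{1/4}$ | both | $\Lambda\Delta^{-2}$ |
| $3$ | $s_1>\Delta^{1/4},\ s_2\le\Delta^{1/2}$ | the weaker | $\Lambda\Delta^{-9/4}$ |
| $3$ | $s_1>\Delta^{1/4},\ s_2>\Delta^{1/2}$ | neither | $\Lambda\Delta^{-11/4}$ |
| $\ge4$ | $s_1\le\Delta^{1/3}$ | both | $\Lambda\Delta^{-2}$ |
| $\ge4$ | $s_2>\Delta^{1/3}$ | neither | $\Lambda\Delta^{-8/3}$ |

e) *Transfer.* For each $r$ in the group of $r^*$, put $\rho_r=\hat c_r/\hat c_{r^*}$ and update
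$$\hat m_r=\bar m_r,\qquad \hat f_r=[\bar m_r+\rho_r(\tilde f-\tilde m)]_+,\qquad \hat d_r=[\bar m_r+\rho_r(\tilde d-\tilde m)]_+ .$$

*Final Step:* For any remaining time, use the live configuration that minimizes $\hat e$, with plug-in fusion.

### D. The Minimax Regret

Put $\nu=7/4$ if $M=3$, and $\nu=5/3$ if $M\ge4$.

PROPOSITION 1 *Assume (2) with $M\ge3$. For large $T$, $K\le T$ and $1/T\le\delta\le1$, the algorithm satisfies*
$$R_T\le CT\delta+C\left(K\delta^{-3/2}+\min\{K,\delta^{-1/2}\}\,\delta^{-\nu}\right)\log T. \tag{5}$$

THEOREM 1 *Consider memoryless detectors with $K\ge2$ rules each, under (2). For large $T$,*

$$\begin{aligned}
cT&\le R_T^*\le T &&\text{if } M=2,\\
cT^{7/11}&\le R_T^*\le CK^{4/11}T^{7/11}\log T&&\text{if } M=3,\\
cT^{5/8}&\le R_T^*\le CK^{3/8}T^{5/8}\log T&&\text{if } M\ge4.
\end{aligned}$$

*The lower bounds already hold when each anchor chooses between two likelihood ratio tests.*

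Appendices B and C contain the proof. To see informally where $7/11$ comes from, consider calibrating a rule to accuracy $\Delta$. Resetting neither anchor, the weaker one, or both costs about $\Delta^{-2}$ times
$$\frac{\Delta}{s_1s_2},\qquad \frac{s_2}{s_1},\qquad s_1,$$
respectively. The product of the first, the second, and the square of the third is $\Delta$. The smallest is therefore at most $\Delta^{1/4}$, with equality at $s_1=\Delta^{1/4}$ and $s_2=\Delta^{1/2}$. Balancing $\Delta^{-7/4}$ against $T\Delta$ gives $T^{7/11}$.

## III. CONTINUOUS THRESHOLDS AND INTERACTIVE DETECTORS

### A. Continuous Thresholds

In the *threshold model*, each $Y_i$ takes values in $[0,1]$ and has unknown conditional densities bounded by $1/\epsilon$. The rules are $u_i=\mathbf 1\{Y_i>\tau_i\}$ with $\tau_i\in[0,1]$, and the initial threshold is $1/2$. The benchmark $e^*$ is the minimum error over all thresholds. The likelihood ratios need not be monotone.

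THEOREM 2 *Consider memoryless detectors in the threshold model, under (2) with $M\ge3$. For large $T$,*
$$cT^{5/7}\le R_T^*\le CT^{5/7}\log T.$$

Here the cost of comparing many thresholds in step c) dominates the cost of calibration, so a fourth anchor does not change the exponent.

### B. Interactive Detectors

One might suspect that the cost of blindness is an artifact of memoryless detectors. Call the detectors *interactive* if each transmitted bit may be any randomized function of that detector's present and past observations and of all bits sent at earlier steps. Each detector still sends one bit per step, and the center still decides at every step. The benchmark $e^*$ is unchanged.

THEOREM 3 *Consider interactive detectors under (2) with $M\ge3$, either in the threshold model or with $2\le K\le T^{2/5}$ rules each. For large $T$,*
$$c\,T^{3/5}(\log T)^{-2/5}\le R_T^*\le CT^{3/5}\log T.$$

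Thus even unlimited local memory and feedback do not restore the $T^{1/2}$ rate.

## IV. COMPARISON WITH EXISTING METHODS

A direct use of [12] would calibrate every rule against the initial rules and then commit. Its regret bound is of order $K\delta^{-2}\log T+T\delta$. Up to logarithms, this gives $T^{2/3}$ for finite sets and $T^{3/4}$ for thresholds. Our algorithm improves on it by testing only near-optimal configurations and resetting anchors only when that is cheap.

If the true hypothesis is revealed after each step, every rule can be estimated directly. Steps c)–e) are then replaced by $\Lambda\Delta^{-2}$ steps in a good configuration for each live rule, giving regret $O(T\delta+K\delta^{-1}\log T)$. Interactive detectors that receive the labels can evaluate all their rules at once, at a cost of $O((\Delta^{-1}+K)\log T)$ per iteration. With the grid argument of Appendix B, these bounds give the last column of the table in Section I.

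Later work on blind fusion covers multiple hypotheses [11], spectral estimators [7, 18], and minimax estimation of reliabilities [2]. In these works the local rules are fixed. Nguyen, Wainwright and Jordan [14] learn local rules from labeled data. Steinhardt and Liang [16] estimate and minimize risk without labels, using three conditionally independent views that are available in full. FUSE [10] adjusts thresholds on recorded scores to reduce conditional dependence. None of these has to pay for information by degrading a one-bit network in service.

The closest regret analysis that we know is unsupervised sensor selection [17]. It chooses one sensor from a cascade under dominance conditions, and obtains rates $T^{1/2}$ and $T^{2/3}$. Both that problem and ours are instances of partial monitoring. Finite games admit no exponent strictly between $1/2$ and $2/3$ [1], while Lattimore [9] constructed infinite games with every exponent in $[1/2,1]$. Theorem 1 shows that intermediate exponents arise in the classical parallel detection system.

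Several ingredients are borrowed. Formula (4) and the use of a reference detector come from [12]. Step a) is successive elimination [5], and step b) uses Dudley's approximation of convex sets [4]. Lemma 2 is related in spirit to the Radner–Stiglitz observation that small amounts of information have little value [15]. The lower bound in Theorem 2 uses local perturbations as in [8], and that in Theorem 3 uses an inequality of Hadar, Liu, Polyanskiy and Shayevitz [6].

## V. CONCLUDING REMARKS

Under (2) with three anchors, a conditionally independent network can tune itself to the global optimum without ground truth. We have determined the worst-case exponent of the cost for memoryless and for interactive detectors. The systems used in the lower bounds depend on $T$, so a particular fixed system may be easier. Three questions remain.

1) *Large Networks*: We have not optimized the dependence on $N$ and $\epsilon$, and the algorithm searches over $K^N$ configurations. We also do not claim that the dependence on $K$ in Theorem 1 is sharp.

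2) *Monotone Likelihood Ratios*: The lower bound in Theorem 2 uses nonmonotone likelihood ratios. Monotonicity may lower the exponent.

3) *Changing Environments*: Our statistics are stationary. Under drift, the anchors would have to be reset repeatedly, and the best schedule is unknown.

## APPENDIX A: PROOFS OF THE AUXILIARY RESULTS

Since $|J|\le(d+f)(2-d-f)\le1$, we have $J^2\le s\le|J|$. Also,
$$2s=\frac{J^2}{d+f}+\frac{J^2}{2-d-f}.$$
Each partial derivative of the right side is a difference of two numbers of the form $2x-x^2$ with $|x|\le1$. Thus $s$ is 2-Lipschitz in each argument, and estimates accurate to within $\Delta$ satisfy

$$|\hat s-s|\le4\Delta. \tag{6}$$

### Proof of Lemma 1

The variance $\sigma^2=m(1-m)$ of a decision lies between $\epsilon^2(d+f)(2-d-f)$ and $(d+f)(2-d-f)$. Therefore

$$\sigma^2\ge\epsilon^2s,\qquad \sigma/|J|\le s^{-1/2}. \tag{7}$$

For (ii), put $\theta=\sqrt{L/(ns_Vs_W)}$. We may assume that $\theta$ is smaller than a suitable constant, since all estimates lie in $[0,1]$.

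Let $U'=U-m_U$, $V'=(V-m_V)/\sigma_V$ and $W'=(W-m_W)/\sigma_W$. Each of the seven nonempty products of these variables is bounded by $1/(\sigma_V\sigma_W)$. Each has second moment at most $1/\epsilon$, by conditional independence and the bound $E[V'^2\mid H_k]\le1/\epsilon$. By Bernstein's inequality and (7), with probability at least $1-14e^{-L}$, all seven sample averages are within
$$C\left(\sqrt{L/n}+\frac{L}{n\sigma_V\sigma_W}\right)=O(\sqrt{L/n})$$
of their means. The sample central moments of $U',V',W'$ are fixed polynomials in these averages, so their errors have the same order.

The true moments are $c_{UV}=pqJ_UJ_V$, similarly for the other pairs, and $c_{UVW}=pq(q-p)J_UJ_VJ_W$. By (7),
$$\frac{\hat c_{UV}}{pqJ_V}=J_U+O(\theta),\qquad \frac{\hat c_{UW}}{pqJ_W}=J_U+O(\theta),$$
$$\frac{\hat c_{VW}}{pqJ_VJ_W}=1+O(\theta),\qquad \frac{\hat c_{UVW}}{pqJ_VJ_W}=(q-p)J_U+O(\theta).$$
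Hence $\hat B=(q-p)J_U+O(\theta)$. A geometric mean lies between its two arguments, so also
$$|\hat c_{UV}\hat c_{UW}/\hat c_{VW}|^{1/2}=\sqrt{pq}\,|J_U|+O(\theta).$$
Since $(q-p)^2+4pq=1$, it follows that $|\hat J|=|J_U|+O(\theta)$. The sign of $\hat J$ is correct unless $|J_U|=O(\theta)$, so in all cases $\hat J=J_U+O(\theta)$. Now (ii) follows from $f_U=m_U-pJ_U$ and $d_U=m_U+qJ_U$.

The same concentration argument with $W$ omitted proves (i). ∎

### Proof of Lemma 2

Let $A_1,A_0$ be the conditional laws of the other unmuted decisions. For $|t|\le1$, define
$$\Phi(t)=\sum_\omega\min\{p(1+t)A_1(\omega),\ q(1-t)A_0(\omega)\}.$$
This function is concave, takes values in $[0,1]$, and has $\Phi(0)=e(a^-)$.

If the anchor uses a rule $(f,d)$, the error is $E\Phi(\xi)$. Here $\xi=J/(d+f)$ with probability $(d+f)/2$, and $\xi=-J/(2-d-f)$ otherwise. Note that $E\xi=0$, $E\xi^2=s$ and $E\max(\xi,0)=|J|/2$.

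Take a supergradient $\lambda$ of $\Phi$ at 0, so that $|\lambda|\le1$. Put $\psi(t)=\Phi(0)+\lambda t-\Phi(t)$. Then $\psi$ is convex, $\psi(0)=0$ and $0\le\psi\le2$. The rule reduces the error from $e(a^-)$ by exactly $E\psi(\xi)$.

For the initial rule, $|\xi|\ge\epsilon/2$ and $E\max(\xi,0)\ge\epsilon/2$. By convexity, its reduction is at least $\psi(\epsilon/2)+\psi(-\epsilon/2)$. This reduction cannot exceed $\operatorname{gap}(a^-)$. Thus $\psi(t)\le\operatorname{gap}(a^-)/2$ for $|t|\le\epsilon/4$, and for all $t$,
$$\psi(t)\le\tfrac12\operatorname{gap}(a^-)+32t^2/\epsilon^2 .$$
Taking expectations for the rule used in $a$ gives
$$\operatorname{gap}(a^-)-\operatorname{gap}(a)\le\tfrac12\operatorname{gap}(a^-)+32s/\epsilon^2,$$
which is the claim. ∎

### Proof of Lemma 3

Let $J^*$ be the largest $|J_r|$ among live rules. For the rule defining $\hat p$, the residual $|\hat m_r-\hat f_r-p'\hat J_r|$ is at most $2\Delta$ at $p'=p$, and hence also at $p'=\hat p$. Since $J^*\le|\hat J_r|+2\Delta$,

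$$|\hat p-p|\,J^*\le6\Delta. \tag{8}$$

Consider any fusion rule for $a$, with detection probability $D$ and false alarm probability $F$. Subadditivity of total variation over products gives $|D-F|\le NJ^*$. It also shows that the plug-in values of $D$ and $F$ are accurate to within $N\Delta$. The error $\ell=p(1-D)+qF$ and its plug-in value therefore satisfy

$$\hat\ell-\ell=(\hat p-p)(1-D-F)+O(\Delta). \tag{9}$$

It suffices to find $b$ such that $|\hat\ell-\ell-b|\le C_1\Delta$ for both the true and the plug-in optimal fusion rules. Both conclusions then follow by comparing these two minimizers.

If $J^*\ge\epsilon/(4N)$, then (8) and (9) allow $b=0$. Suppose instead that $J^*<\epsilon/(4N)$. We use the identity
$$1-2\ell=(D-F)+(2p-1)(D+F-1).$$
Apply it to the design that follows the initial rule of detector 1, and to the live optimal design. This gives
$$\epsilon-|2p-1|\le1-2e^*\le\epsilon/4+|2p-1|.$$
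Thus $|2p-1|\ge3\epsilon/8$. Consequently $2\hat p-1$ has the same sign as $2p-1$ and magnitude at least $\epsilon/4$.

Suppose that $p<1/2$. The true optimal fusion rule has $\ell\le p$, so $(q-p)F\le p(D-F)\le NJ^*$. The same argument applies to the plug-in rule with estimated quantities. For both rules, then, $D+F=O(J^*+\Delta)$. By (8) and (9), we can take $b=\hat p-p$. If $p>1/2$, the symmetric argument bounds $2-D-F$ and gives $b=p-\hat p$. ∎

## APPENDIX B: PROOFS OF THE UPPER BOUNDS

### Proof of Proposition 1

Each run uses fresh observations, with a design determined by the past. Apply Lemma 1 conditionally on the past, with $L=3\log T$. There are $O(K\log T)$ runs, so the event that some application fails contributes $O(1)$ to the regret. We bound the conditional excess error until the first failure. Stopping at time $T$ only removes terms from this bound.

For large $C_0$, the initial estimates are accurate to within $\epsilon^2/400<1/64$. Then $\mathcal I$ contains $p$ and has length at most $\epsilon/16$. The initial step costs at most $CK\Lambda$. We show by induction that the hypotheses of Lemma 3 hold at the start of every iteration.

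*Steps a) and b).* By Lemma 3, a live optimal configuration is good, so it survives. Every good configuration has gap at most $4C_1\Delta$.

To construct the representatives, consider the convex hull of an anchor's estimated points. It has perimeter at most 4 and total turning $2\pi$. Going around it greedily, mark $O(\Delta^{-1/2})$ vertices so that consecutive marks are joined either by one edge, or by an arc whose length and turning are both at most $\sqrt\Delta$. Such an arc stays within $\Delta$ of its chord, as required.

The function $\hat e$ is concave and 1-Lipschitz in one detector's point $(\hat f,\hat d)$. Passing to the best representative therefore raises it by at most $\Delta$. Hence $\operatorname{gap}(a(r))=O(\Delta)$.

*Accuracy.* An anchor used without reset in step c) or d) has $\hat s>\sqrt\Delta\ge8\Delta$. By (6), its true strength is at least $\hat s/2$. The sign of its $J$ is known, because $|\hat J|\ge\hat s>2\Delta$. A reset anchor has $J>0$ and $s\ge\epsilon^2$.

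It follows that $ns_V\ge c\Lambda\Delta^{-2}$ in step c), and $ns_Vs_W\ge c\Lambda\Delta^{-2}$ in every row of step d). For large $C_0$, all the bounds in Lemma 1 are at most $\Delta/20$.

Within a group, $J_V$ is common and $|\rho_r|\le1$. Since $\hat c_r=\rho_r\hat c_{r^*}$, Lemma 1(i) gives
$$|\rho_rJ_{r^*}-J_r|\le\Delta/10.$$
Now $f_r-m_r=-pJ_r$ and $d_r-m_r=qJ_r$. Step e) therefore produces estimates accurate to within $\Delta/2$, which completes the induction.

*Cost.* By Lemma 3, a run without resets has excess error $O(\Delta)$ per step. Suppose that one or two anchors are reset, with estimated strengths at most $y$, where $y\ge\Delta$. Then (6), at most two applications of Lemma 2, and Lemma 3 give excess error $O(y)$ per step.

Each run in step c) thus costs $O(\Lambda\Delta^{-3/2})$. In the five rows of step d), the excess errors per step are at most constant multiples of $\Delta^{1/4},\Delta^{1/2},\Delta,\Delta^{1/3},\Delta$. Each such run therefore costs $O(\Lambda\Delta^{-\nu})$.

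Step c) has at most $NK$ runs. Step d) has one run per group, and hence $O(\min\{K,\Delta^{-1/2}\})$ runs. The resulting bounds grow geometrically as $\Delta$ is halved, so their sum is bounded by the second term of (5). The final step costs $O(T\delta)$ by Lemma 3. ∎

### Upper Bounds in Theorems 1–3

For Theorem 1 with $M\ge3$, take $\delta=(K/T)^{1/(1+\nu)}$ in (5). If $K>T$ or $M=2$, the claimed upper bound is trivial.

For Theorem 2, use a grid of $K$ thresholds that includes $1/2$ and has spacing $O(1/K)$. Since the densities are bounded, its best error exceeds $e^*$ by $O(1/K)$. Take $K=\lceil T^{2/7}\rceil$ and $\delta=T^{-2/7}$. Then $T/K$, $T\delta$ and $K\delta^{-3/2}$ are all $O(T^{5/7})$, while $\delta^{-1/2-\nu}\le T^{9/14}$.

For Theorem 3, modify steps c) and d) as follows.

In step c), make just one of the prescribed runs for each detector $i$. During this run, detector $i$ evaluates all its live rules on its own observations and correlates them with the bit of $j(i)$. It then reports the counts, which takes $O(K\log T)$ steps. All its rules now form one group.

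In step d), run $a(r^*)$ as prescribed in step c), taking $V$ to be the bit of $j(i)$. An anchor other than $i$ and $j(i)$ takes $W$ to be its own initial decision, which it computes without transmitting. It then reports the eight joint counts of $(U,V,W)$.

We still have $ns_Vs_W\ge c\Lambda\Delta^{-2}$, so the accuracy argument is unchanged. Charging one error for each reporting step, an iteration costs $O((\Delta^{-3/2}+K)\log T)$. Take $\delta=T^{-2/5}$, and in the threshold model take a grid of size $\lfloor T^{2/5}\rfloor$. The regret is $O(T^{3/5}\log T)$. ∎

## APPENDIX C: PROOFS OF THE LOWER BOUNDS

### A Family of Hard Systems

Let $\kappa=36^{-N}/100$ and $I=[1/2-\kappa,1/2+\kappa]$. Choose $h_2,\dots,h_M\in(0,\kappa]$. For $|x|\le\kappa$, put
$$z=\frac1{1+x},\qquad \Pi_x=\prod_{j=2}^M(1-zh_j).$$
Let $\eta(y)$ equal $\kappa$ to the left of $I$, $1/(1+\Pi_0)$ on $I$, and $1-\kappa$ to the right of $I$. Define the system $S_x$ as follows.

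* $Y_1$ is uniform on $[0,1]$, and $\Pr(H_1\mid Y_1=y)=(1+x)\eta(y)$.
* Each *helper* $j=2,\dots,M$ has law $Q_j^0$ under $H_0$, and law $Q_j^z=(1-z)Q_j^0+zQ_j^1$ under $H_1$. These laws have constant densities on $[0,\frac12]$, $(\frac12,\frac34]$ and $(\frac34,1]$, with masses
$$Q_j^0=(4/5,\ 1/5,\ 0),\qquad Q_j^1=(1/5,\ 4/5-h_j,\ h_j).$$
* Any remaining detectors observe independent uniform noise.

For finite rule sets, detector 1 has the thresholds $1/2\pm\kappa$, either of which may be initial. The other detectors have the thresholds $1/2$ (initial) and $3/4$. Rules are repeated if $K>2$.

The rule $\mathbf 1\{Y_1>1/2\}$ errs with probability at most $4\kappa$, so $|p-1/2|\le4\kappa$. Each anchor's initial rule has $J\ge1/2$, and all conditional densities are at most 4. Thus $S_x$ is admissible in both models. Its likelihood ratios are monotone.

Let $g(y)=\Pr(u_1=1\mid Y_1=y)$ be any randomized rule of detector 1. Complementing $u_1$ if necessary, we always arrange that $\int_{1/2}^1g\ge\int_0^{1/2}g$. Put
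$$\alpha=\Pr(u_1=1,H_0),\qquad \beta=\Pr(u_1=0,H_1),\qquad \varphi_x(g)=\alpha+\Pi_x\beta .$$
Thus $\varphi_x(g)$ is the error of the OR of $u_1,\dots,u_M$ when all helpers use threshold $3/4$. We have
$$\varphi_x(g)=\Pi_xp-\int g\,\zeta_x,\qquad \zeta_x=(1+x)(1+\Pi_x)\eta-1 .$$

The function $\zeta_x$ is negative to the left of $I$ and positive to its right. On $I$ it vanishes if $x=0$. Otherwise it has the sign of $x$ and magnitude at least $|x|$ there, because $\Pi_x$ increases with $x$. The minimum $\varphi_x^*$ is therefore attained at one of the thresholds $1/2\pm\kappa$, and $\varphi_x^*\le4\kappa$.

Define $\gamma_x(g)=\min\{\kappa,\varphi_x(g)-\varphi_x^*\}$. Integrating over $I$ gives

$$\gamma_\Delta(g)+\gamma_{-\Delta}(g)\ge2\kappa\Delta\qquad(0<\Delta\le\kappa). \tag{10}$$

Call helper $j$ *quiet* if one of its two outputs has probability at most $h_j$ under $H_0$, and *loud* otherwise. On $[0,3/4]$, its observation has likelihood ratio in $[1/6,9/2]$. The remaining interval has $H_1$-probability at most $3h_j/2$. It follows that both outputs of a loud helper have likelihood ratio in $[1/6,6]$. It also follows that the rare output of a quiet helper has probability at most $6h_j$ under either hypothesis.

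LEMMA 4 *In $S_x$, we have $e^*=\varphi_x^*$. Every configuration $a$ of arbitrary, independently randomized binary rules satisfies $\operatorname{gap}(a)\ge\gamma_x(g)$. It also satisfies $\operatorname{gap}(a)\ge ch_j$ for each loud helper $j$.*

*Proof.* Tell the center, for each quiet helper, whether $Y_j>3/4$. This can only reduce the error, and any such event proves $H_1$. Under $H_0$ no such event occurs. When none occurs, the helpers' reports have joint likelihood ratio in $[6^{-N},6^N]$. Put $w=6^{-N}/10$.

Suppose first that $\alpha+\beta\ge w$. Our orientation of $g$ gives $\alpha+\beta\le1/2+4\kappa$. The Bayes error based on $u_1$ alone is therefore
$$\min\{p,q,\alpha+\beta,1-\alpha-\beta\}\ge w.$$
The likelihood ratio bound gives $e(a)\ge6^{-N}w=10\kappa\ge\varphi_x^*+\kappa$.

Suppose instead that $\alpha+\beta<w$. Then $\Pr(u_1=v,H_v)\ge1/4$ for $v=0,1$, so the posterior odds in favor of $u_1$ exceed $6^N$. The informed center follows $u_1$ unless it receives a proof of $H_1$. Hence
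$$e(a)\ge\alpha+\beta\prod_{j\text{ quiet}}(1-zh_j)\ge\varphi_x(g)+\beta\,\Pi_x\,z\max_{j\text{ loud}}h_j ,$$
where an empty maximum is zero. Here $\beta\ge(\kappa/2)\Pr(u_1=0)\ge\kappa/8$ and $\Pi_xz\ge1/2$.

The lemma follows, because $\varphi_x^*$ is attained and $h_j\le\kappa$. ∎

Write $R_\pm$ for the regret of a strategy in $S_{\pm\Delta}$. Let $Z$ be any record that determines the rules used by detector 1, and let $P_\pm$ be its laws. Lemma 4 and (10) imply

$$R_++R_-\ge2\kappa\Delta T\,\bigl(1-\operatorname{TV}(P_+,P_-)\bigr). \tag{11}$$

### Lower Bound in Theorem 1

Fix a configuration, and let $\omega$ be the vector of helper decisions. Its probability when the helpers have laws $Q_j^z$ is a polynomial
$$\Gamma_\omega(z)=\prod_{j=2}^M(b_j+zb_j').$$
With $\pi_v=\int_{\{u_1=v\}}\eta$, we have

$$\Pr(u_1=v,\omega)=\Pr(u_1=v)\,\Gamma_\omega(0)+\pi_v\frac{\Gamma_\omega(z)-\Gamma_\omega(0)}{z}. \tag{12}$$

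Only the terms of $\Gamma_\omega$ of degree at least two make (12) depend on $x$. If $M=2$ there are none, so (11) with $\Delta=\kappa$ gives linear regret.

Now let $M\ge3$. Put $\sigma_j=h_j$ for threshold $3/4$, which is quiet, and $\sigma_j=1$ for threshold $1/2$, which is loud. Put $w_j=\sigma_j^{\omega_j}$. Then
$$0\le b_j\le w_j,\qquad |b_j'|\le\sigma_j\le w_j,\qquad b_j+zb'_j\ge w_j/6.$$
Since $\Pr(u_1=v,H_1)\ge c$, the probability (12) is at least $c\prod_jw_j$. Its values at $x=\pm\Delta$ differ by at most
$$C\Delta\sum_{j<l}\sigma_j\sigma_l\prod_{k\ne j,l}w_k.$$
Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, we find that the divergence in one step is at most

$$C\Delta^2\sum_{2\le j<l\le M}\sigma_j\sigma_l. \tag{13}$$

For $M=3$, take $h_2=\Delta^{1/4}$ and $h_3=\Delta^{1/2}$. There are three cases.

* If both helpers are quiet, (13) is $O(\Delta^{11/4})$.
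* If only helper 3 is loud, it is $O(\Delta^{9/4})$, and the gap is at least $c\Delta^{1/2}$.
* If helper 2 is loud, it is $O(\Delta^2)$, and the gap is at least $c\Delta^{1/4}$.

For $M\ge4$, take every $h_j=\Delta^{1/3}$. If all helpers are quiet, (13) is $O(\Delta^{8/3})$. Otherwise it is $O(\Delta^2)$, and the gap is at least $c\Delta^{1/3}$.

In every case, (13) is at most $C\Delta^\nu(\Delta+\operatorname{gap}(a))$, with the gap taken in $S_\Delta$. Let $Z$ consist of the random seeds and all transmitted bits. The chain rule gives
$$\operatorname{KL}(P_+\|P_-)\le C\Delta^\nu(T\Delta+R_+).$$
Choose $\Delta=c_0T^{-1/(1+\nu)}$ with $c_0$ small. Either $R_+>T\Delta$, or Pinsker's inequality gives $\operatorname{TV}(P_+,P_-)\le1/2$ and (11) applies. In both cases $\max R_\pm\ge cT^{\nu/(1+\nu)}$. ∎

### Lower Bound in Theorem 2

It suffices to take $M=N$, since such systems satisfy (2) for smaller $M$ as well. Let every $h_j=\sqrt\Delta$. Choose $n_0=\lfloor\kappa/\Delta\rfloor$ disjoint open intervals $I_k\subset I$ of length $2\Delta$. Obtain $S^{(k)}$ from $S_0$ by subtracting $1/4$ from $\eta$ on the left half of $I_k$ and adding $1/4$ on its right half. This preserves the prior and admissibility.

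If $\tau_1\notin I_k$, the joint law of the hypothesis and the decisions is unchanged. If $\tau_1\in I_k$, then $\alpha$ and $\beta$ both decrease by some $b\le\Delta/4$, with equality at the midpoint. Every threshold in $I$ minimizes $\varphi_0$. Hence every configuration with $\tau_1\notin I_k$ has gap at least $\Delta/4$ in $S^{(k)}$.

Let $A_1,A_0$ be the conditional laws of the helper decisions. For $\tau_1\in I_k$, the probability of $(u_1,\omega)$ changes by $\pm b(A_1(\omega)-A_0(\omega))$. In both systems this probability is at least $c(A_1(\omega)+A_0(\omega))$, because $\alpha,\beta\ge\kappa/4$ and $u_1$ is correct with probability at least $1/2$ under each hypothesis. The divergence in one step is therefore at most
$$C\Delta^2\operatorname{TV}(A_1,A_0)\,\mathbf 1\{\tau_1\in I_k\}.$$

If all helpers are quiet, then $\operatorname{TV}(A_1,A_0)\le6N\sqrt\Delta$. Otherwise the gap in $S_0$ is at least $c\sqrt\Delta$. So the divergence is at most
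$$C\Delta^{3/2}(\Delta+\operatorname{gap}(a))\,\mathbf 1\{\tau_1\in I_k\},$$
with the gap taken in $S_0$.

Take $\Delta=c_0T^{-2/7}$. If the regret in $S_0$ exceeds $T\Delta$, we are done. Otherwise, by the chain rule, the divergence of the full record between $S_0$ and $S^{(k)}$, averaged over $k$, is at most
$$CT\Delta^{5/2}/n_0=O(T\Delta^{7/2}).$$
For small $c_0$, the average total variation is then at most $1/4$. Hence, for some $k$, the expected fraction of steps with $\tau_1\in I_k$ under $S^{(k)}$ is at most $1/n_0+1/4\le1/2$. The regret in that system is at least $T\Delta/8$. ∎

### Lower Bound in Theorem 3

We use the following consequence of [6, eq. (10)]. Suppose that two parties observe the two coordinates of i.i.d. pairs of uniform $\pm1$ variables with correlation $\rho$. They exchange at most $k$ bits, interactively and possibly with randomization. Then the divergence of the transcript law from its law at $\rho=0$ is at most $\rho^2k$ bits. In particular, the two laws are within $|\rho|\sqrt k$ in total variation.

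Take $M=N$, every $h_j=\sqrt\Delta$, and the systems $S_{\pm\Delta}$, where $\Delta=c_0(T\log T)^{-2/5}$. We may assume that $R_+\le T\Delta$.

*1) A common public variable.* In $S_\Delta$, let $G$ be the indicator of $H_1$. In $S_{-\Delta}$, generate $G$ with $\Pr(G=1\mid Y_1)=(1+\Delta)\eta(Y_1)$. Let $H_1$ hold when $G=1$ and an independent coin succeeds, with success probability $1-\lambda=(1-\Delta)/(1+\Delta)$. The pair $(Y_1,G)$ then has the same law in both systems.

Given $G=0$, the helpers are independent with law $Q^0$ in both systems. Write $z_\pm=1/(1\pm\Delta)$. Given $G=1$, their joint laws in the two systems are, respectively,

$$\bigotimes_jQ^{z_+}\qquad\text{and}\qquad(1-\lambda)\bigotimes_jQ^{z_-}+\lambda\bigotimes_jQ^0. \tag{14}$$

These have the same marginals, since $(1-\lambda)z_-=z_+$.

Let $Z$ consist of all random seeds, all pairs $(Y_1,G)$, and all transmitted bits. It determines the rules of detector 1. Given the entire past and the seeds, every detector uses a deterministic rule, so (11) applies.

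*2) The helpers' bits are predictable.* In $S_\Delta$, condition on the seeds and on the pairs $(Y_1,G)$ before time $t$. The helpers' past observation sequences are then independent. Conditioning also on the earlier bits imposes a separate constraint on each sequence, so they remain independent. Given this public history, the detectors therefore use independently randomized rules at time $t$, and Lemma 4 applies.

Predict each helper's bit by its more probable value under $H_0$, given the public history in $S_\Delta$. This defines a fixed function of the history, which we extend arbitrarily to null histories. Call a step *exceptional* if some prediction fails.

A quiet helper's prediction fails with probability at most $6\sqrt\Delta$. The expected number of steps with a loud helper is at most $R_+/(c\sqrt\Delta)$. Hence the expected number of exceptional steps in $S_\Delta$ is $O(T\sqrt\Delta)$. By Markov's inequality, there is an integer $n_1=O(T\sqrt\Delta)$ that this number exceeds with probability at most $1/8$.

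*3) Compression.* Let $Z'=Z$ if there are at most $n_1$ exceptional steps, and let $Z'$ be a failure symbol otherwise. Then
$$\operatorname{TV}(P_+,P_-)\le1/8+\operatorname{TV}(P'_+,P'_-),$$
where $P'_\pm$ are the laws of $Z'$.

Give all helpers the seeds and all pairs $(Y_1,G)$, and give each its own observation sequence. They can compute $Z'$ in at most $n_1+1$ stages. In each stage, every helper announces the next time at which it would depart from its prediction if nobody departed earlier, or announces that there is none. The earliest announced time is the next exceptional step, and the helpers announcing it are exactly those that depart. This determines all bits through that step. The procedure uses
$$k=O(T\sqrt\Delta\log T)$$
bits, whatever the law of the observations.

*4) Reduction to two parties.* For $2\le j\le N$, define a hybrid law $\mu_j$ as follows. Given $G=1$, the vector $(Y_2,\dots,Y_j)$ has its marginal under the second law in (14), and the remaining helpers are independent with law $Q^{z_+}$. Everything else is as in part 1. Thus $\mu_2$ and $\mu_N$ give the laws $P'_+$ and $P'_-$.

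For $j<N$, put $X=(Y_2,\dots,Y_j)$ and $Y=Y_{j+1}$. Under $\mu_{j+1}$, given $G=1$, their density relative to the product of their marginals is
$$1+\lambda(1-\lambda)A(X)B(Y).$$
Here $A$ is the difference of the two component densities of $X$ divided by their mixture, and $B$ is defined likewise for $Y$. Both have mean zero. Since $Q^0\le6Q^{z_-}$ and $\lambda\le1/2$, both are bounded by $b_0=2\cdot6^N$.

Give two parties uniform signs $S,S'$ with correlation $\rho=b_0^2\lambda(1-\lambda)=O(\Delta)$. Let them draw $X$ and $Y$ with densities $1+SA/b_0$ and $1+S'B/b_0$ relative to the marginals. This produces the law under $\mu_{j+1}$, while independent signs produce the law under $\mu_j$. The second party draws the remaining helpers' observations itself, and steps with $G=0$ require no correlation.

The two parties can now run the $k$-bit procedure of part 3. Apply the cited inequality conditionally on the public data, which have the same law under every hybrid. The laws of $Z'$ under $\mu_j$ and $\mu_{j+1}$ are then within $C\Delta\sqrt k$ in total variation. Summing over $j$ gives
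$$\operatorname{TV}(P_+,P_-)\le\tfrac18+C\,(T\Delta^{5/2}\log T)^{1/2}\le\tfrac12$$
for small $c_0$. By (11), $\max R_\pm\ge cT\Delta$, which is the claimed bound. ∎
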